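# The Exact Cost of Averaging in Distributed Regression with Imperfect Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide and conquer kernel regression splits $N$ observations among $m$ machines and averages the local estimators. Under a source condition of order $r\le 1$ and finite noise variance, Sun and Wu obtained the rate $O(N^{-2r/(2r+1)})$, with up to $N^{2r/(2r+1)}$ machines when the kernel is imperfect. We determine how much accuracy is lost at this number of machines. Let $\gamma$ be the ratio of $m$ to an explicit multiple of $N^{2r/(2r+1)}$, and let $N\to\infty$. We compare the minimax risk over averages of arbitrary local estimators with the centralized minimax risk. For $r\le 3/2$ the ratio is $1+\frac{r}{4r+2}\gamma+o(\gamma)$ as $\gamma\to0$. For every $r>0$ it is asymptotic to an identified constant times $(\gamma/\log\gamma)^{2r}$ as $\gamma\to\infty$, and it tends to one if and only if $m=o(N^{2r/(2r+1)})$. The upper bounds hold for every bounded kernel. The lower bounds hold, for example, for a fixed Gaussian kernel on Euclidean space. Distributed kernel ridge regression misses the optimum at small $\gamma$ when the kernel is imperfect, and misses it by an unbounded factor at large $\gamma$.

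## 1 Introduction

Divide and conquer is a simple way to apply a kernel method to a large data set. Each machine fits a model to its own share of the data, and the models are averaged once. For kernel ridge regression (KRR) this preserves the minimax rate if the regression function lies in the reproducing kernel Hilbert space and there are not too many machines [12, 23].

Sun and Wu [20] studied imperfect kernels, whose space need not contain the regression function. They assume only a source condition of order $r$ and a finite average noise variance. Their main theorem gives distributed KRR the capacity independent rate $O(N^{-2r/(2r+1)})$ if
$$m\le N^{\frac{2r}{2r+1}}\quad(0<r\le\tfrac12),\qquad m\le N^{\frac{4r^2+1}{(2r+1)^2}}\quad(\tfrac12<r\le1).$$
A rate does not say whether averaging loses accuracy in this range, how much it loses, or whether another local algorithm would lose less.

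The goal of this paper is to answer these questions under the same assumptions on the data. There are three contributions.

- First, we show that averaging is asymptotically free if and only if $m=o(N^{2r/(2r+1)})$. For $r\le 3/2$ we find the exact coefficient of the loss that appears at this scale. The lower bound covers nonlinear local algorithms.
- Second, we find the exact asymptotics of the loss when $m$ is a large multiple of $N^{2r/(2r+1)}$. An optimal local algorithm then gains a logarithmic factor over KRR.
- Third, we find the best leading constants in the error bound for distributed KRR. Even with few machines, it is asymptotically minimax only at $r=\frac12$ among $0<r\le1$.

Section 2 states the results and compares them with the literature. Section 3 sets up the framework and Section 4 collects preliminary lemmas. Upper and lower bounds are proved in Sections 5 and 6. Section 7 treats KRR and Section 8 concludes.

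## 2 Problem setting and main results

Let $\rho$ be a probability measure on $\mathcal X\times\mathbb R$ with regression function $f^*(x)=\mathbf E[y|x]$. Write $\|\cdot\|_\rho$ for the $L^2$ norm under its marginal on $\mathcal X$. Let $K$ be a measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal H_K$ and $0<\kappa^2=\sup_xK(x,x)<\infty$. Put $K_x=K(x,\cdot)$. The operator $Lf=\mathbf E[f(x)K_x]$ acts on both $L^2$ and $\mathcal H_K$. It satisfies $0\le L\le\kappa^2$, and $\|h\|_\rho^2=\langle h,Lh\rangle_K$ for $h\in\mathcal H_K$.

Fix $r,R,\sigma>0$. Let $\mathcal P$ be the set of all $\rho$ satisfying the two assumptions of [20].

**Assumption 1.** $\mathbf E(y-f^*(x))^2\le\sigma^2$.

**Assumption 2.** $f^*=L^ru^*$ with $\|u^*\|_\rho\le R$.

The imperfect case is $r<\frac12$. The next assumption is used only for lower bounds.

**Assumption 3.** For every $d$, the matrix $\kappa^2I_d$ is a limit of Gram matrices of $K$.

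Gaussian, Laplace and Matérn kernels on Euclidean space satisfy it, as one sees by taking points far apart.

### 2.1 The cost of averaging

Split an i.i.d. sample of size $N=mn$ into subsets $D_1,\dots,D_m$ of size $n$. An *averaged estimator* is $\bar f=\frac1m\sum_\ell\hat f_\ell$, where $\hat f_\ell$ is any estimator based on $D_\ell$ alone. The local rules may differ between machines and may depend on $K,N,m,r,R,\sigma$. Define
$$\mathcal R_{N,m}=\inf_{\bar f}\ \sup_{\rho\in\mathcal P}\ \mathbf E\|\bar f-f^*\|_\rho^2 .$$
Thus $\mathcal R_{N,1}$ is the centralized minimax risk. Put
$$q=\frac{2r}{2r+1},\qquad \lambda_*=\Big(\frac{2r\kappa^2\sigma^2}{R^2N}\Big)^{\frac1{2r+1}},\qquad m_*=\frac{N\lambda_*}{\kappa^2}\asymp N^q,\qquad \gamma_N=\frac m{m_*}=\frac{\kappa^2}{n\lambda_*},$$
and
$$\mathcal R_N^*=(1-q)R^2\lambda_*^{2r}=\frac{q\kappa^2\sigma^2}{N\lambda_*}=\frac{q\sigma^2}{m_*}.\tag{1}$$

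A sequence of pairs $(N,m)$ with $N\to\infty$ has *load* $\gamma\in[0,\infty)$ if $\gamma_N\to\gamma$. Along such a sequence $n\to\infty$. Let $\mathcal E^-(\gamma)$ and $\mathcal E^+(\gamma)$ be the infimum and supremum of the limit points of $\mathcal R_{N,m}/\mathcal R_N^*$ over all sequences with load $\gamma$.

We also need the constant
$$B_r=\inf\Big\{\sup_{z\in\mathbb R}|z|^{2r}|\Psi(z)|:\ \Psi\text{ entire of exponential type at most }1,\ \Psi(0)=1\Big\}.$$
It is finite, by considering $(k\sin(z/k)/z)^k$ with an integer $k\ge2r$. It is positive, since the Phragmén–Lindelöf principle extends a bound $\beta$ on the real line to $|z|^{2r}|\Psi(z)|\le\beta e^{|\operatorname{Im}z|}$. Bernstein's inequality and the choice $\Psi(z)=\sin z/z$ give $B_{1/2}=1$.

**Theorem 1.** *Let $r>0$. In the following statements the upper bounds hold for every kernel $K$, and the lower bounds hold under Assumption 3.*

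*(i) For every $\gamma\ge0$,*
$$\frac1{1-q+q(1+\gamma/2)^{-1/2}}\le\mathcal E^-(\gamma)\le\mathcal E^+(\gamma)<\infty .$$
*Moreover $\mathcal E^+(\gamma)\le1+C_r\gamma$ for all sufficiently small $\gamma\ge0$.*

*(ii) If $r\le\frac32$, then*
$$\mathcal E^\pm(\gamma)=1+\frac q4\,\gamma+o(\gamma)\qquad(\gamma\to0).$$

*(iii) For every $r>0$,*
$$\mathcal E^\pm(\gamma)=(1+o(1))\,(2r+1)B_r^2\Big(\frac{\gamma}{4(2r+1)\log\gamma}\Big)^{2r}\qquad(\gamma\to\infty).$$

For example, at $r=\frac12$ we have $\mathcal R_N^*=\kappa\sigma R/(2\sqrt N)$ and $m_*=\sigma\sqrt N/(\kappa R)$. The two asymptotes are then $1+\gamma/8$ and $\gamma/(4\log\gamma)$.

**Corollary 2.** *For every $r>0$, $\mathcal R_{N,m}=O(N^{-q})$ whenever $m=O(N^q)$. Under Assumption 3, $\mathcal R_{N,1}\sim\mathcal R_N^*$, and $\mathcal R_{N,m}/\mathcal R_{N,1}\to1$ if and only if $m=o(N^q)$.*

### 2.2 Distributed kernel ridge regression

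Let $\bar f_\lambda$ be the average of the local minimizers of $\frac1n\sum_{(x,y)\in D_\ell}(f(x)-y)^2+\lambda\|f\|_K^2$. For $0<r\le1$ put
$$c_r=\sup_{t>0}\frac{t^{2r}}{(1+t)^2},\qquad E_r=\min_{u>0}\Big\{\frac{c_ru^{2r}}{1-q}+\frac1{4qu}\Big\}.$$

**Theorem 3.** *Let $0<r\le1$ and $\eta=\kappa^2m/(N\lambda)$. For all $N,m,\lambda$ and $\rho\in\mathcal P$,*
$$\mathbf E\|\bar f_\lambda-f^*\|_\rho^2\le(1+\eta)^2\Big\{\Big(1+\frac{\sqrt\eta}2\Big)^2c_rR^2\lambda^{2r}+\frac{\kappa^2\sigma^2}{4N\lambda}\Big\}.\tag{2}$$
*Under Assumption 3, the ratio $\inf_\lambda\sup_{\mathcal P}\mathbf E\|\bar f_\lambda-f^*\|_\rho^2/\mathcal R_N^*$ tends to $E_r$ at load zero, and $E_r>1$ unless $r=\frac12$. At load $\gamma>0$ its lower limit is at least $(2r+1)(r\gamma/e)^{2r}$.*

By Theorem 1(iii), distributed KRR is therefore suboptimal at large load by a factor of order at least $(\log\gamma)^{2r}$.

### 2.3 Comparison with literature

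Corollary 2 gives the rate of [20, Theorem 1] for every $r>0$, and allows more machines when $r>\frac12$. It uses different local algorithms. The error bound in [20] contains a term $m\sigma^2/(N\lambda)^2$ with an unspecified constant. Theorem 1(ii) shows that no local algorithm removes this term, and that its optimal value at small load is $\frac{q^2}4\kappa^4m\sigma^2/(N\lambda_*)^2$.

The closest rate result is due to Lin and Cevher [11]. For $r\le1$, capacity exponent $\beta>1-2r$ and bounded $\mathbf E[y^2|x]$, their distributed spectral algorithms are rate optimal for $m\le N^\theta$ with $\theta<\frac{2r+\beta-1}{2r+\beta}$. In the capacity independent case this reads $\theta<q$. Meng, Mao and Guo [14] treat distributed gradient descent for all $r>\frac12$, with exponents for $m$ that are below $q$ in this case. With extra capacity and noise assumptions, both papers give faster rates on smaller classes. Neither determines constants or bounds the risk of all averaged estimators from below.

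Shang and Cheng [19] give limits on $m$ for averaged smoothing splines. Dobriban and Sheng [6] compute the efficiency of weighted averages of ridge estimators in a proportional random effects model. These results concern particular local algorithms. Exact minimax constants originate with Pinsker [17]; see [4, 13] for ridge and kernel regression with a specified design distribution. In our setting the design distribution is unknown and arbitrary.

Several of our tools are borrowed.

- The lower bound at load zero is Pinsker's argument, and Lemma 4 is an inequality of Barankin type [3].
- Optimal constants for regularization filters were studied for deterministic inverse problems by Vainikko [21].
- The energy estimate and the perturbation expansion for stochastic gradient descent follow [1, 2, 5]. Averaging it across machines appears in [9, 11].
- Symmetrization is due to Hoeffding [8]. Kong and Valiant [10] estimate polynomials in a covariance from chains of distinct observations.
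- The logarithmic gain is analogous to extrapolation for unseen species [7, 16], where complex analytic lower bounds are also used [18].
- The proof of (2) refines the leave one out analyses of [15, 20, 22].

## 3 A framework for exact analysis of distributed regression

Write $\operatorname{Var}(f)=\mathbf E\|f-\mathbf Ef\|_\rho^2$ for a random function $f$. If all machines use the same rule $\hat f$, independence gives
$$\mathbf E\|\bar f-f^*\|_\rho^2=\|\mathbf E\hat f-f^*\|_\rho^2+\frac1m\operatorname{Var}(\hat f).\tag{3}$$
This reduces upper bounds to a single data set.

For lower bounds we use *discrete laws* on atoms $0,1,\dots,d$. An atom $j\ge1$ has mass $p_j$ and response $\mathcal N(\theta_j,v)$. Atom $0$ has the remaining mass and response $0$. If the Gram matrix of the atoms is $\kappa^2I$, such a law lies in $\mathcal P$ when
$$v\sum_{j\ge1}p_j\le\sigma^2,\qquad\sum_{j\ge1}p_j\theta_j^2(\kappa^2p_j)^{-2r}\le R^2.\tag{4}$$

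Assumption 3 allows us to work with (4). Indeed, fix $N$ and $d$ and restrict all masses to be at least $N^{-2}$. The positive definite form $\|L^{-r}f\|_\rho^2$ on $\mathbb R^{d+1}$ is continuous in the Gram matrix at $\kappa^2I$, uniformly in the masses. So for suitable points of $\mathcal X$, all these laws satisfying (4) lie in $\mathcal P$ once the $\theta_j$ are multiplied by $1-1/N$. This factor changes none of the limits below, and we omit it.

Suppose atom $i$ has mass $\mu/n$. The largest signal $\vartheta(\mu)>0$ that it can carry is given by
$$\frac\mu n\vartheta(\mu)^2=R^2\Big(\frac{\kappa^2\mu}n\Big)^{2r}=\frac{(\gamma_N\mu)^{2r}}{1-q}\mathcal R_N^*.$$
Let $Q^\pm$ be the laws with the given masses and $f^*=\pm\vartheta(\mu)\mathbf 1_{\{i\}}$. For an averaged estimator with finite worst case risk, define its *response* at $i$ by
$$\phi=\frac{\mathbf E_{Q^+}\bar f(i)-\mathbf E_{Q^-}\bar f(i)}{2\vartheta(\mu)}.$$
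Under one of $Q^\pm$, the squared bias at $i$ contributes to the risk at least
$$\frac{(\gamma_N\mu)^{2r}}{1-q}(1-\phi)^2\,\mathcal R_N^*.\tag{5}$$

The next lemma bounds the responses at different masses by the variance at one mass. Put
$$\Gamma_M(\mu,\mu')=\frac{\mu\mu'}M\exp\Big(\frac{(\mu-M)(\mu'-M)}M\Big).$$

**Lemma 4.** *Consider a sequence with positive load. Let $d$ and $v/n>0$ be fixed. Let $P$ be a discrete law satisfying (4), with $np_j>0$ fixed for $j\ge1$, $np_i=M$ and $\theta_i=0$. For finitely many fixed $\mu_k>0$, let $\phi_k$ be the response at $i$ when $p_i$ is changed to $\mu_k/n$. Then for fixed real numbers $c_k$,*
$$\Big(\sum_kc_k\phi_k\Big)^2\le\frac mv\operatorname{Var}_P(\bar f(i))\Big(\sum_{k,l}c_kc_l\Gamma_M(\mu_k,\mu_l)+o(1)\Big),$$
*where the $o(1)$ does not depend on $\bar f$.*

*Proof.* Let $Q_k^\pm$ be the laws that define $\phi_k$, and put $\vartheta_k=\vartheta(\mu_k)$. Since $\mathcal R_N^*\to0$, all means involved are $o(\sqrt v)$. For discrete laws $Q',Q''$ with parameters $(p_j',\theta_j')$ and $(p_j'',\theta_j'')$, and with all means at atom $0$ equal to zero,
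$$\int\frac{dQ'\,dQ''}{dP}=\sum_{j=0}^d\frac{p_j'p_j''}{p_j}\exp\frac{(\theta_j'-\theta_j)(\theta_j''-\theta_j)}v .$$
For $Q'=Q_k^\pm$ and $Q''=Q_l^\pm$, call this quantity $I_+$ if the signs agree and $I_-$ otherwise. Using $\sum_jp_j'p_j''/p_j=1+\sum_j(p_j'-p_j)(p_j''-p_j)/p_j$, we get
$$I_\pm=1+\frac{(\mu_k-M)(\mu_l-M)}{nM}+o(1/n),\qquad I_+-I_-=\frac{2\mu_k\mu_l}{nM}\sinh\frac{\vartheta_k\vartheta_l}v .$$
Let $\zeta_k$ be the density of $\big((Q_k^+)^n-(Q_k^-)^n\big)/(2\vartheta_k)$ with respect to $P^n$. It has mean zero. By the mean value theorem,
$$\mathbf E_P[\zeta_k\zeta_l]=\frac{I_+^n-I_-^n}{2\vartheta_k\vartheta_l}=\frac{\Gamma_M(\mu_k,\mu_l)+o(1)}v .$$
With $\zeta=\sum_kc_k\zeta_k$ we have $\sum_kc_k\phi_k=\frac1m\sum_\ell\operatorname{Cov}_P(\hat f_\ell(i),\zeta(D_\ell))$. Now apply the Cauchy–Schwarz inequality and the identity $\frac1m\sum_\ell\operatorname{Var}_P(\hat f_\ell(i))=m\operatorname{Var}_P(\bar f(i))$. ∎

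## 4 Preliminaries

Our local estimators are built from one pass of stochastic gradient descent. For $s\in\mathbb C$ with $|1-s|<1$, put $\alpha=s/\kappa^2$. In the complexification of $\mathcal H_K$ define
$$f_0=0,\qquad f_k=f_{k-1}+\alpha\big(y_k-f_{k-1}(x_k)\big)K_{x_k}.\tag{6}$$
Write $A=I-\alpha L$ and $X_k=K_{x_k}\otimes K_{x_k}$.

**Lemma 5.** *We have $f^*-\mathbf Ef_k=A^kf^*$ and*
$$\sum_{k=1}^n\operatorname{Var}(f_k)\le\frac{|s|^2}{1-|1-s|^2}\sum_{k=0}^n\big(\sigma^2+\|A^kf^*\|_\rho^2\big).$$
*For noise free responses the term $\sigma^2$ can be omitted.*

*Proof.* The first claim follows by taking expectations in (6). Put $\Delta_k=f_k-\mathbf Ef_k$. Then $\Delta_k=(I-\alpha X_k)\Delta_{k-1}+\alpha\xi_k$, where $\xi_k$ is the centered version of $(y_k-(\mathbf Ef_{k-1})(x_k))K_{x_k}$. The two terms are orthogonal in expectation, since $\Delta_{k-1}$ is centered and independent of $(x_k,y_k)$. Hence
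$$\mathbf E\|\Delta_k\|_K^2\le\mathbf E\|\Delta_{k-1}\|_K^2-\frac{2\operatorname{Re}s-|s|^2}{\kappa^2}\mathbf E\|\Delta_{k-1}\|_\rho^2+\frac{|s|^2}{\kappa^2}\big(\sigma^2+\|A^{k-1}f^*\|_\rho^2\big).$$
Sum over $1\le k\le n+1$, using one auxiliary observation. ∎

We next construct two filters, one for small load and one for large load. Write $g[t,1]=(g(t)-g(1))/(t-1)$.

**Lemma 6.** *There is a continuous real function $w$, supported in an interval $[s_0,S]\subset(0,\infty)$ and with integral one, such that*
$$\psi(t)=\int e^{-ut}w(u)\,du,\qquad g(t)=\frac{1-\psi(t)}t$$
*satisfy*
$$t^r|\psi(t)|\le1-q\quad(t\ge0),\qquad t\,g(t)^2<q^2\quad(t\ge0,\ t\ne1).\tag{7}$$
*The number $b=\sup_{t\ge0}\sqrt t\,|g[t,1]|$ is finite. If $r\le\frac32$ and $\epsilon>0$, one can also arrange that $b\le q/2+\epsilon$.*

*Proof.* Consider
$$\underline\phi(t)=1-(1-q)t^{-r},\qquad\phi_1(t)=q\Big(t+\frac{\sqrt t(1-t)}2\Big),\qquad\overline\phi(t)=q\sqrt t .$$
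At $t=1$ all three have value $q$ and slope $q/2$. Their second derivatives there are
$$-q(r+1)/2<-q/2<-q/4.\tag{8}$$
For positive $t\ne1$ we have
$$\underline\phi<q(1+\log\sqrt t)<\overline\phi,\qquad\overline\phi-\phi_1=\tfrac q2\sqrt t(1-\sqrt t)^2>0.$$
In the variable $z=\sqrt t$, the derivative of $\phi_1/q-1-\log z$ is $-(z-1)^2(3z+2)/(2z)$. Hence $\phi_1>\underline\phi$ on $(0,1)$. The maximum of $\phi_1/q$ is attained at $z=(2+\sqrt7)/3$ and equals $1.315\ldots<4/3$. So $\phi_1<1$ when $r\le\frac32$.

We claim that there is a smooth $\phi_0:[0,\infty)\to[0,1]$ with the following properties.

- It equals $0$ near $0$, equals $\phi_1$ near $1$, and equals $1$ near infinity.
- $\underline\phi<\phi_0<\overline\phi$ for $t\notin\{0,1\}$.
- If $r\le\frac32$, then $|\phi_0(t)-qt|\le\frac q2\sqrt t\,|t-1|$.

The conditions are convex in $\phi_0(t)$, so by a partition of unity it suffices to meet them locally. The constants $0$ and $1$ work near $0$ and infinity. The function $\phi_1$ works on $(0,1]$ and, by (8), slightly beyond. Near any $t>1$, take a constant strictly between $\max(\underline\phi(t),\phi_1(t))$ and $\min(1,\overline\phi(t))$, omitting $\phi_1$ if $r>\frac32$. This proves the claim.

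Put $\psi_0=1-\phi_0$ and $\|F\|_*=\sup_{t\ge0}e^{t/4}(|F|+|F'|+|F''|)(t)$. Approximating $\psi_0(-\log z)/z$ by polynomials in $C^2[0,1]$ shows that $\psi_0$ is a $\|\cdot\|_*$ limit of linear combinations of $e^{-jt}$, $j\ge1$. Each $e^{-jt}$ is a limit of Laplace transforms of continuous bumps near $j$. The functionals $\psi(0),\psi(1),\psi'(1)$ are continuous, and they are linearly independent on such transforms. After a small correction we therefore obtain $w$ for which these three values agree with those of $\psi_0$, while $\epsilon'=\|\psi-\psi_0\|_*$ is arbitrarily small.

For small $\epsilon'$, (7) holds near $1$ by (8) and Taylor's formula. It holds near $0$ because $|1-\psi(t)|\le\epsilon't$ there, and near infinity because $|\psi(t)|\le\epsilon'e^{-t/4}$ there. On the remaining compact set $\psi_0$ satisfies (7) strictly, so $\psi$ satisfies it too.

Finally, let $g_0=\phi_0/t$. Since $(g-g_0)(t)=-\int_0^1(\psi-\psi_0)'(ut)\,du$, both $g-g_0$ and its derivative are bounded by $\epsilon'$. Thus $\sqrt t\,|(g-g_0)[t,1]|\le2\epsilon'$. The function $\sqrt t\,|g_0[t,1]|$ is bounded, and for $r\le\frac32$ it is at most $q/2$ by the third property of $\phi_0$. ∎

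**Lemma 7.** *Let $0<\delta<\frac12$. There are a constant $C_\delta$ and a real function $\Psi$ with $\Psi(0)=1$ and $\sup_{z\in\mathbb R}|z|^{2r}|\Psi(z)|\le B_r+\delta$ such that the following holds. For each $a\ge1$ there is a complex measure $\omega$ on the circle $|1-s|=1-\delta/2$ with*
$$\int e^{-s\mu}d\omega(s)=e^{-\delta\mu}\Psi(a\sqrt\mu)\quad(\mu\ge0),\qquad\|\omega\|\le C_\delta\,a^2\exp\frac{a^2}{8(1-\delta)}.$$

*Proof.* Take a nearly extremal function in the definition of $B_r$. By symmetrization it can be taken even and real on $\mathbb R$. Multiply it by $\sin(\epsilon z)/(\epsilon z)$ and replace $z$ by $z/(1+\epsilon)$. For small $\epsilon$ the result $\Psi$ has the required bound, has type at most one, and lies in $L^2(\mathbb R)$. By the Paley–Wiener theorem, $\Psi(z)=\int_0^1\cos(\xi z)\varphi(\xi)\,d\xi$ with $\varphi$ integrable.

Comparison of power series gives
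$$H(u):=\sum_{k\ge0}\frac{k!\,u^k}{(2k)!}=1+\frac u2\int_0^1e^{u(1-t^2)/4}dt .$$
By the residue theorem,
$$\cos(a\xi\sqrt\mu)=\frac1{2\pi i}\oint e^{-z\mu}H(a^2\xi^2/z)\frac{dz}z .$$
Take the contour $|z-(1-\delta)|=1-\delta/2$, which encloses $0$. On it, $|z|\ge\delta/2$ and $\operatorname{Re}(1/z)\le\frac1{2(1-\delta)}$. Hence $|H(a^2\xi^2/z)|\le C_\delta a^2e^{a^2/(8(1-\delta))}$. Integrate against $\varphi$ and put $s=z+\delta$. ∎

## 5 Error bounds for distributed gradient estimators

This section proves the upper bounds in Theorem 1 by means of two local estimators.

For small load, take $w$ from Lemma 6 and run (6) with $\alpha=S/(n\lambda_*)$, that is, $s=S\gamma_N$. Put $w_k=\int_{(k-1)S/n}^{kS/n}w(u)\,du$. Let $\hat f$ be the average of $\sum_{k=1}^nw_kf_k$ over all orderings of the local sample.

**Proposition 8.** *For every $\epsilon>0$ there is $\gamma_0>0$, depending only on $r,w,\epsilon$, such that at every load $\gamma\le\gamma_0$, uniformly over $\mathcal P$,*
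$$\|\mathbf E\hat f-f^*\|_\rho^2\le\big((1-q)^2+o(1)\big)R^2\lambda_*^{2r},\qquad\operatorname{Var}(\hat f)\le\frac{\kappa^2\sigma^2}{n\lambda_*}\big(q^2+(b^2+\epsilon)\gamma+o(1)\big).$$

For large load, take $\omega$ from Lemma 7. Let $T$ be the set of integers in $[(1-\delta)n,n]$. Writing $f_k^{(s)}$ for the iterates (6), define
$$\tilde f=\operatorname{Re}\int\frac1{|T|}\sum_{k\in T}f_k^{(s)}\,d\omega(s).$$

**Proposition 9.** *For fixed $\delta$ and $a$, as $n\to\infty$, uniformly over $\mathcal P$,*
$$\|\mathbf E\tilde f-f^*\|_\rho\le R\,\big(B_r+\delta+o(1)\big)\Big(\frac{\kappa^2}{(1-\delta)a^2n}\Big)^r,\qquad\operatorname{Var}(\tilde f)\le C_\delta'\,a^4\exp\frac{a^2}{4(1-\delta)},$$
*where $C_\delta'$ does not depend on $a$ or $n$.*

Both propositions are proved below. We first draw the consequences.

*Proof of the upper bounds in Theorem 1.* By (1), (3) and Proposition 8, for $\gamma\le\gamma_0$,
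$$\mathcal E^+(\gamma)\le(1-q)+\frac{q^2+(b^2+\epsilon)\gamma}q=1+\frac{b^2+\epsilon}q\,\gamma .$$
This gives the last claim in (i). For $r\le\frac32$ we may take $b\le q/2+\epsilon$ with $\epsilon$ arbitrary, which gives (ii).

Similarly, Proposition 9 gives, for all $\gamma>0$ and $a\ge1$,
$$\mathcal E^+(\gamma)\le(2r+1)(B_r+\delta)^2\Big(\frac\gamma{(1-\delta)a^2}\Big)^{2r}+\frac{C_\delta'a^4}{q\sigma^2\gamma}\exp\frac{a^2}{4(1-\delta)}.$$
In particular $\mathcal E^+$ is finite. For large $\gamma$ choose $a^2=4(1-\delta)^2(2r+1)\log\gamma$. The second term is then $O(\gamma^{2r-\delta(2r+1)}\log^2\gamma)$, which is negligible compared with the first. Letting $\gamma\to\infty$ and then $\delta\to0$ gives (iii). ∎

### 5.1 Analysis at small load

*Proof of Proposition 8.* Write $\lambda=\lambda_*$ and assume $s=S\gamma_N\le\frac12$. Constants $C$ depend only on $r$ and $w$.

*Bias.* Define
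$$\psi_n(t)=\sum_kw_k(1-St/n)^k,\qquad W_l=\sum_{k>l}w_k,\qquad g_n(t)=\frac{1-\psi_n(t)}t=\frac Sn\sum_{l\ge0}W_l(1-St/n)^l.$$
Here $|W_l|\le C$, and $W_l=0$ for $l\ge n$. We have $\psi_n\to\psi$ locally uniformly on $\mathbb C$. Also $|\psi_n(t)|\le Ce^{-s_0t}$ on $[0,n/S]$, an interval that contains the spectrum of $L/\lambda$. Therefore, uniformly on this interval,
$$t^r(\psi_n-\psi)(t)\to0,\qquad\sqrt t\,(g_n-g)(t)\to0,\qquad\sqrt t\,(g_n-g)[t,1]\to0.\tag{9}$$
By Lemma 5, $f^*-\mathbf E\hat f=\psi_n(L/\lambda)f^*$. The bias bound follows from (7) and (9).

*Separating the noise.* Put $\Pi_l=(I-\alpha X_l)\cdots(I-\alpha X_1)$. Let $G$ be the average of $\alpha\sum_lW_l\Pi_l$ over all orderings of $x_1,\dots,x_{n-1}$. Solving (6) and collecting products of equal length gives
$$\hat f=\frac1n\sum_{i=1}^ny_i\,G_{(i)}K_{x_i},$$
where $G_{(i)}$ is $G$ computed from the inputs other than $x_i$. Let $\hat f^0$ be the same estimator with responses $f^*(x_i)$. Given the inputs, the noise variables are independent and centered. Hence
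$$\operatorname{Var}(\hat f)\le\operatorname{Var}(\hat f^0)+\frac{\kappa^2\sigma^2}n\sup_{\|h\|_K=1}\mathbf E\|Gh\|_\rho^2.\tag{10}$$

Averaging over orderings does not increase variance, and $\sum_kw_k^2\le C/n$. So Lemma 5 gives
$$\operatorname{Var}(\hat f^0)\le\frac{C\gamma_N}n\sum_{k=0}^n\|A^kf^*\|_\rho^2=o(\gamma_N).$$
For the last step, use $\|A^kf^*\|_\rho\le R\min\{\kappa^{2r},(r/(\alpha k))^r\}$ and split the sum at $k=n\sqrt\lambda$. Since $\gamma_N=\kappa^2/(n\lambda)$, this term is absorbed by the $o(1)$ in the statement.

*Expansion by degree.* Write $I-\alpha X_i=A-\alpha Z_i$ with $Z_i=X_i-L$. Let $\Pi_l^{(j)}$ and $G^{(j)}$ be the parts of degree $j$ in the $Z_i$. Products with different index sets are orthogonal in expectation, so $\mathbf E\|Gh\|_\rho^2=\sum_j\mathbf E\|G^{(j)}h\|_\rho^2$.

For every $h\in\mathcal H_K$,
$$\alpha\sum_{l\ge0}\|A^lh\|_\rho^2\le\|h\|_K^2,\qquad\mathbf E\|Z_ih\|_K^2\le\kappa^2\|h\|_\rho^2.\tag{11}$$
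The terms of $\Pi_l^{(j)}h=-\alpha\sum_{i\le l}A^{l-i}Z_i\Pi_{i-1}^{(j-1)}h$ are orthogonal. Hence (11) and induction on $j$ give
$$\alpha\sum_l\mathbf E\|\Pi_l^{(j)}h\|_\rho^2\le s\,\alpha\sum_l\mathbf E\|\Pi_l^{(j-1)}h\|_\rho^2\le s^j\|h\|_K^2 .$$
Since $\alpha n=S/\lambda$, Jensen's inequality and the Cauchy–Schwarz inequality yield
$$\lambda\,\mathbf E\|G^{(j)}h\|_\rho^2\le Cs^j\|h\|_K^2.\tag{12}$$

Now fix $0<\delta<1$ and a unit vector $h=h_1+h_2$. Here $h_1$ is the spectral component of $h$ on the eigenvalues $\tau$ of $L$ with $|\tau/\lambda-1|\le\delta$.

*Degree zero.* We have $G^{(0)}=\lambda^{-1}g_n(L/\lambda)$, and $tg(t)^2\to0$ at infinity. By (7) and (9) there is $c_\delta>0$ such that
$$\lambda\|G^{(0)}h\|_\rho^2\le q^2-c_\delta\|h_2\|_K^2+o(1).\tag{13}$$

*Degree one.* With $\bar Z=\frac1{n-1}\sum_{i<n}Z_i$, we have $G^{(1)}=-\alpha^2\sum_{j,k\ge0}W_{j+k+1}A^j\bar ZA^k$. Therefore
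$$\mathbf E\|G^{(1)}h_1\|_\rho^2\le\frac1{n-1}\mathbf E_x\Big\|\alpha^2\sum_{j,k}W_{j+k+1}(A^kh_1)(x)\,A^jK_x\Big\|_\rho^2 .$$
If $A^kh_1$ is replaced by $(1-\alpha\lambda)^kh_1$, the expression inside the norm becomes exactly
$$-h_1(x)\,\lambda^{-2}g_n[L/\lambda,1]K_x.$$
By (9), its root mean square norm is at most $(b+o(1))\kappa\lambda^{-3/2}\|h_1\|_\rho$.

To bound the error of this replacement, note that $\|A^kh_1-(1-\alpha\lambda)^kh_1\|_\rho\le S\delta\|h_1\|_\rho$ for $k\le n$. Also $\|\alpha\sum_jW_{j+k+1}A^jK_x\|_\rho\le C\kappa/\sqrt\lambda$ by (11). Summing over $k<n$ bounds the error by $C\delta\kappa\lambda^{-3/2}\|h_1\|_\rho$.

We have $\|h_1\|_\rho^2\le(1+\delta)\lambda$. Using (12) for $h_2$, we obtain
$$\lambda\,\mathbf E\|G^{(1)}h\|_\rho^2\le\gamma\big(b+C\delta+C\|h_2\|_K\big)^2+o(1)\le\gamma\Big(b^2+C\delta+\frac C\delta\|h_2\|_K^2\Big)+o(1).\tag{14}$$

*Conclusion.* If $C\gamma/\delta\le c_\delta$, the $h_2$ term in (14) is absorbed by the one in (13). By (12), the degrees $j\ge2$ contribute at most $C\gamma_N^2$. Hence
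$$\lambda\,\mathbf E\|Gh\|_\rho^2\le q^2+\gamma(b^2+C\delta+C\gamma)+o(1).$$
Choose $\delta$ small, then $\gamma_0$ small, and apply (10). ∎

### 5.2 Analysis at large load

*Proof of Proposition 9.* On the support of $\omega$ we have $\operatorname{Re}s\ge\delta/2$, and $|1-st|\le1-\delta t/2$ for $0\le t\le1$. Write the eigenvalues of $L$ as $\kappa^2\mu/n$ with $0\le\mu\le n$. For $k\in T$, both $(1-s\mu/n)^k$ and $e^{-s\mu k/n}$ have modulus at most $e^{-\delta\mu/4}$. Their difference tends to zero uniformly for bounded $\mu$. Hence
$$\sup_{s,\ k\in T,\ \mu\le n}\mu^r\big|(1-s\mu/n)^k-e^{-s\mu k/n}\big|\to0 .$$
By Lemma 7, $\int d\omega=1$ and
$$\mu^r\Big|\int e^{-s\mu k/n}d\omega(s)\Big|\le(B_r+\delta)\big((1-\delta)a^2\big)^{-r}.$$
The bias bound now follows from Lemma 5 and Assumption 2.

We have $\|A\|\le1$, $|T|\ge\delta n$ and $1-|1-s|^2\ge\delta/2$. So Lemma 5 bounds the variance of $|T|^{-1}\sum_{k\in T}f_k^{(s)}$ by $16\delta^{-2}(\sigma^2+\kappa^{4r}R^2)$. By Minkowski's inequality, $\operatorname{Var}(\tilde f)$ is at most this number times $\|\omega\|^2$. ∎

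## 6 Lower bounds for averaged estimators

We now prove the lower bounds in Theorem 1. The one in (ii) follows by expanding the one in (i) at $\gamma=0$.

### 6.1 Load zero

Take $d=\lfloor1/p\rfloor-1$ atoms of mass $p=\lambda_*/\kappa^2$, and $v=\sigma^2$. Condition (4) becomes $\|f^*\|_\rho^2\le U:=R^2\lambda_*^{2r}$. We may project any estimator onto this ball.

Let the $\theta_j$ be independent $\mathcal N(0,\nu)$ variables with $dp\nu=(1-\delta)U$. If atom $j$ is observed $k_j$ times, its posterior variance is $(1/\nu+k_j/\sigma^2)^{-1}$. By Jensen's inequality and (1), the Bayes risk is at least
$$\Big(\frac1{(1-\delta)U}+\frac N{d\sigma^2}\Big)^{-1}\ge(1-\delta-o(1))\,\mathcal R_N^*.$$
Parameters outside the ball contribute at most $4\mathbf E[\|f^*\|_\rho^2\mathbf 1\{\|f^*\|_\rho^2>U\}]$. This is $o(U)$, because $\|f^*\|_\rho^2/U$ has law $(1-\delta)\chi_d^2/d$ and $d\to\infty$. Letting $\delta\to0$ gives $\mathcal E^-(0)\ge1$.

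### 6.2 Positive load

Fix $\gamma>0$ and an integer $k_0\ge2$. Put
$$d=k_0^2,\qquad\mu=\frac1\gamma,\qquad M=\mu+\frac12,\qquad v=\frac{\sigma^2n}{dM}.$$
For $J\subset\{1,\dots,d\}$, give mass $\mu/n$ to the atoms in $J$ and mass $M/n$ to the other nonzero atoms. For $j\in J$, let $\phi(J,j)$ be the response at $j$. Let $a_k$ be $\min_{|J|=k,\,j\in J}\phi(J,j)$, clipped to $[0,1]$.

Since all $a_k$ lie in $[0,1]$, there is $1\le k\le k_0$ with $a_{k+1}\ge a_k-1/k_0$. Take $(J,j)$ attaining the minimum for this $k$. Let $P$ be the law with signal at $j$ for which (5) holds.

For each nonzero atom $i\notin J$ we have $\phi(J\cup\{i\},i)^2\ge a_{k+1}^2$. Put $\chi=\gamma\,\Gamma_M(\mu,\mu)$. Lemma 4 and (1) give
$$\frac Mn\operatorname{Var}_P(\bar f(i))\ge\frac{\sigma^2}{dm}\,\frac{a_{k+1}^2}{\Gamma_M(\mu,\mu)+o(1)}=\frac{a_{k+1}^2+o(1)}{dq\chi}\,\mathcal R_N^*.$$
Add these $d-k$ contributions to (5). The risk under $P$, divided by $\mathcal R_N^*$, is at least
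$$\frac{(1-a_k)^2}{1-q}+\frac{a_k^2-3/k_0}{q\chi}-o(1)\ge\frac1{1-q+q\chi}-\frac3{k_0q\chi}-o(1).$$
With $u=\gamma/2$,
$$\log\chi=-\log(1+u)+\frac u{2(1+u)}\le-\frac12\log(1+u).$$
Letting $k_0\to\infty$ proves the lower bound in (i).

### 6.3 Large load

Put $a^2=4(2r+1)\log\gamma$. Suppose that $\beta>0$ satisfies
$$\mathcal E^-(\gamma)<\bar e:=(2r+1)\beta^2\gamma^{2r}a^{-4r}$$
for arbitrarily large $\gamma$. We must show that $\beta\ge B_r$.

Fix such a $\gamma$. There is a sequence with load $\gamma$ along which averaged estimators have worst case risk at most $\bar e\,\mathcal R_N^*$. Take $d=1$, $M'=2a^6$ and $v=\sigma^2n/M'$. For $0<\mu\le M'$, let $\phi_N(\mu)$ be the response when atom $1$ has mass $\mu/n$. By (5) and a diagonal argument, along a subsequence $\phi_N(\mu)\to\phi(\mu)$ for all rational $\mu\in(0,M']$, and
$$\mu^r|1-\phi(\mu)|\le\beta a^{-2r}.\tag{15}$$

For rational $M\in(0,M']$, apply Lemma 4 to the law with mass $M/n$ and $f^*=0$. Under this law $\frac Mn\operatorname{Var}(\bar f(1))\le\bar e\,\mathcal R_N^*$. By (1), for all finite families of rational $\mu_k\in(0,M']$,
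$$\Big(\sum_kc_k\phi(\mu_k)\Big)^2\le\frac{M'\gamma\bar e}M\sum_{k,l}c_kc_l\Gamma_M(\mu_k,\mu_l).$$
The function $\Gamma_M$ is the $\ell^2$ inner product of the vectors
$$V_M(\mu)=\Big(\frac{\mu(\mu-M)^k}{\sqrt{k!\,M^{k+1}}}\Big)_{k\ge0}.$$
So $V_M(\mu)\mapsto\phi(\mu)$ extends to a linear functional of squared norm at most $M'\gamma\bar e/M$. Consequently $\phi$ extends to an entire function with $\phi(0)=0$ and
$$|\phi(\mu)|^2\le M'\gamma\bar e\,\frac{|\mu|^2}{M^2}\exp\frac{|\mu-M|^2}M\qquad(\mu\in\mathbb C).$$
By the identity theorem the extension does not depend on $M$. Letting $M\to|\mu|$ gives
$$|\phi(\mu)|\le\sqrt{M'\gamma\bar e}\ \exp(|\mu|-\operatorname{Re}\mu)\qquad(|\mu|\le M').\tag{16}$$

Define the even entire function $\Psi_\gamma(z)=1-\phi(z^2/a^2)$, so that $\Psi_\gamma(0)=1$. Consider the subharmonic function $F(z)=\log(|z|^{2r}|\Psi_\gamma(z)|)$ on the rectangle
$$|\operatorname{Re}z|\le a^4,\qquad0\le\operatorname{Im}z\le Y:=a^2/4 .$$
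On the bottom side, $F\le\log\beta$ by (15) and continuity.

For $\mu=z^2/a^2$ we have $|\mu|-\operatorname{Re}\mu=2(\operatorname{Im}z)^2/a^2\le a^2/8$. Also $\gamma\bar e=O(e^{a^2/4})$. So (16) gives $F\le Y+O(\log a)$ on the whole rectangle. For large $a$ it follows that, on all four sides,
$$F(z)\le\log\beta+(1+1/a)\operatorname{Im}z+a^{-5}\big(\operatorname{Re}(z^2)+Y^2\big).$$
The right side is harmonic, so the inequality also holds inside.

As $\gamma\to\infty$, the right side tends to $\log\beta+\operatorname{Im}z$ locally uniformly. By evenness and the maximum principle, the functions $\Psi_\gamma$ are locally bounded on $\mathbb C$. Montel's theorem gives an entire subsequential limit $\Psi$ with $\Psi(0)=1$ and $|z|^{2r}|\Psi(z)|\le\beta e^{|\operatorname{Im}z|}$. Thus $\beta\ge B_r$, which completes the proof of Theorem 1. ∎

*Proof of Corollary 2.* Pass to subsequences along which $\gamma_N$ converges in $[0,\infty]$. Finite limits are covered by Theorem 1(i). If $\gamma_N\to\infty$, merge the machines into groups of $\lfloor\gamma_N\rfloor$ and pad the last group with unused observations. The new local sample size is asymptotic to $\kappa^2/\lambda_*=o(N)$. The new sequence therefore has total size $N(1+o(1))$ and load one. Every original averaged estimator is also an averaged estimator for it. Hence $\liminf\mathcal R_{N,m}/\mathcal R_N^*\ge\mathcal E^-(1)>1$. ∎

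## 7 Error bounds for distributed KRR

*Proof of Theorem 3.* Take $n+1$ observations with Gram matrix $\mathbb K$. Let $\hat g$ minimize $\sum_i(f(x_i)-y_i)^2+n\lambda\|f\|_K^2$, and let $\hat f_{(i)}$ be the minimizer without observation $i$. Each $\hat f_{(i)}$ has the law of a local estimator and is independent of $x_i$. With $P=\mathbb K(\mathbb K+n\lambda)^{-1}$, the leave one out formula reads
$$y_i-\hat f_{(i)}(x_i)=\frac{y_i-\hat g(x_i)}{1-P_{ii}},\qquad\frac1{1-P_{ii}}\le1+\eta.\tag{17}$$

Equivalently, $\hat f_{(i)}(x_i)=\sum_{j\ne i}P_{ij}y_j/(1-P_{ii})$. Since $P^2\preceq\mathbb K/(4n\lambda)$, averaging over $i$ bounds the mean square of the noise part by $(1+\eta)^2\kappa^2\sigma^2/(4n\lambda)$. Averaging over machines divides this by $m$.

For noise free responses, put $f_\lambda=(L+\lambda)^{-1}Lf^*$ and $h=f^*-f_\lambda$. Then $\|h\|_\rho^2\le c_rR^2\lambda^{2r}$ and $Lh=\lambda f_\lambda$. Thus
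$$\hat g-f_\lambda=\Big(\sum_iX_i+n\lambda\Big)^{-1}\xi,\qquad\xi=\sum_ih(x_i)K_{x_i}-nLh .$$
We have $\mathbf E\|\xi\|_K^2\le(n+1)\kappa^2\|h\|_\rho^2$ and $\sum_i(\hat g-f_\lambda)(x_i)^2\le\|\xi\|_K^2/(4n\lambda)$. By exchangeability, $\mathbf E(\hat g-f_\lambda)(x_i)^2\le\frac\eta4\|h\|_\rho^2$. By (17), the noise free local risk is at most $(1+\eta)^2(1+\sqrt\eta/2)^2\|h\|_\rho^2$. Averaging does not increase it, and (2) follows.

For the lower bounds we may use the Gram matrix $\kappa^2I$, by Section 3 and the continuity of KRR in the Gram matrix. Put $\Lambda=n\lambda/\kappa^2$. At an atom observed $k$ times, the local estimate is the sum of its responses divided by $k+\Lambda$.

Put the full signal on a noise free atom of mass $\tau/\kappa^2$. By Jensen's inequality, its squared bias contributes
$$R^2\tau^{2r}\Big(\mathbf E\frac\Lambda{k+\Lambda}\Big)^2\ge\frac{R^2\tau^{2r}\lambda^2}{(\tau+\lambda)^2}.\tag{18}$$
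Put noise of variance $\sigma^2/p$ on a second atom of mass $p=(\Lambda+1)/n$. With $k'\sim\operatorname{Bin}(n-1,p)$, it contributes
$$\frac{\sigma^2}m\mathbf E\frac k{(k+\Lambda)^2}=\frac{\sigma^2}m\,\mathbf E\frac{np}{(k'+1+\Lambda)^2}\ge\frac{\kappa^2\sigma^2}{4N(\lambda+\kappa^2/n)}.$$
At load zero, pass to a subsequence with $\lambda/\lambda_*\to u\in[0,\infty]$. Take $\tau=t\lambda_*$ and then the supremum over fixed $t$. If $u=\infty$, the first atom alone makes the risk ratio diverge. Otherwise its lower limit is at least $c_ru^{2r}/(1-q)+1/(4qu)$. Together with (2), this gives the limit $E_r$.

With $\phi=1/(1+u)$,
$$\frac{c_ru^{2r}}{1-q}+\frac1{4qu}\ge\frac{(1-\phi)^2}{1-q}+\frac{\phi^2}q\ge1 .$$
Equality requires $u=1$ and $\phi=q$, that is, $r=\frac12$.

At load $\gamma>0$, use only the first atom, with mass $r/n$. The expectation in (18) is at least $\Pr(k=0)$, which tends to $e^{-r}$. This gives the last claim. ∎

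## 8 Conclusions and discussions

Under the assumptions of Sun and Wu, averaging starts to cost accuracy exactly when the number of machines reaches the order $N^{2r/(2r+1)}$. We determined this cost, with its constants, at both ends of that range. The optimal local estimators have means that are exact spectral filters of the population operator. At small load the cost comes from the variance of estimating such a filter. At large load it comes from the limit on how far a local sample can be extrapolated.

Several questions remain open. We have not found the efficiency at intermediate loads, or the slope at zero for $r>\frac32$. The estimators depend on $r$, $R$ and $\sigma$. The small load estimator averages over all orderings of the local sample, and we make no claim about its computational cost. For kernels that violate Assumption 3, the upper bounds remain valid but their constants may be improvable.

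## References

1. R. Aguech, E. Moulines, P. Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.* 39, 2000.
2. F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
3. E. W. Barankin. Locally best unbiased estimates. *Ann. Math. Statist.* 20, 1949.
4. L. H. Dicker. Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* 22, 2016.
5. A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44, 2016.
6. E. Dobriban, Y. Sheng. WONDER: Weighted one-shot distributed ridge regression in high dimensions. *JMLR* 21, 2020.
7. I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.
8. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
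9. P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression. *JMLR* 18, 2018.
10. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
11. J. Lin, V. Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *JMLR* 21, 2020.
12. S.-B. Lin, X. Guo, D.-X. Zhou. Distributed learning with regularized least squares. *JMLR* 18, 2017.
13. W. Lu, J. Ding, H. Zhang, Q. Lin. On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.
14. J.-Y. Meng, Y. Mao, Z.-C. Guo. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712.
15. J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564.
16. A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS* 113, 2016.
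17. M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16, 1980.
18. Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
19. Z. Shang, G. Cheng. Computational limits of a distributed algorithm for smoothing spline. *JMLR* 18, 2017.
20. H. Sun, Q. Wu. Optimal rates of distributed regression with imperfect kernels. arXiv:2006.16744.
21. G. Vainikko. On the optimality of methods for ill-posed problems. *Z. Anal. Anwendungen* 6, 1987.
22. T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation* 15, 2003.
23. Y. Zhang, J. Duchi, M. Wainwright. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *JMLR* 16, 2015.
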